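# A Sharp Worst-Case $\sqrt{n\log n}$ Backoff for the Multiple Access Channel with Noncausal States at One Encoder and Strictly Causal States at the Other

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaidi, Piantanida and Shamai found the capacity region of a multiaccess channel in which Encoder 1 knows the states noncausally and sends a common and an individual message, while Encoder 2 learns the states strictly causally and sends only the common message. Their schemes are block-Markov. We determine how fast, in the worst case, this region can be approached by any scheme, for finite alphabets and a fixed average error probability in $(0,1)$.

At blocklength $n$, every point of the region with positive individual rate is attained with a loss of at most $\sqrt{\tfrac12\log|\mathcal X_2|\; n\log n}+O(\sqrt n)$ bits, where $\mathcal X_2$ is the input alphabet of Encoder 2. The loss is $O(\sqrt n)$ if the common rate is also positive. For zero common rate, we construct specially tuned memoryless channels whose optimal loss is $c\sqrt{n\log n}+O(\sqrt n)$, with an explicit $c>0$. These channels have infinite dispersion. They show that the constant in the general bound is best possible whenever $|\mathcal X_2|$ is a power of two. On the same channels, giving Encoder 2 the states noncausally leaves the individual-message capacity unchanged and reduces the loss to $O(\sqrt n)$.

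## I. Introduction

The value of channel state information depends on when it arrives. States known in advance can be precoded against, as shown by Gel'fand and Pinsker [2] and, for cooperative multiple access, by Somekh-Baruch, Shamai and Verdú [3]. Past values of a memoryless state do not increase single-user capacity. In a network, however, they can be compressed and forwarded to the decoder. This idea underlies the results of Lapidoth and Steinberg [4], Li, Simeone and Yener [5], Zaidi, Piantanida and Shamai [1], and Zaidi and Shamai [6]. These works use many long blocks and establish first-order rates.

At finite blocklength one also asks how many bits are lost relative to capacity. This backoff is $O(\sqrt n)$ for discrete memoryless channels [7] and for Gel'fand–Pinsker channels [8], [9]. Second-order terms of larger order arise from states with memory [10] and from long-term power constraints [11]. Larger losses also appear in analyses of particular block-Markov schemes, such as [12], but an achievability bound does not show that its loss is necessary. We know of no earlier determination of the worst-case backoff for the model of [1].

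### A. Studied Model

We study the model of [1]. Encoder 1 knows a common message, an individual message and the whole state sequence. Encoder 2 knows the common message and the past states. The decoder has no state information. The case without a common message, in which Encoder 2 is only a helper, is of special interest. It is the case used in [1] to show that strictly causal states are useful.

### B. Main Contributions

Theorem 1 gives a finite-blocklength version of the direct part of [1] for all finite-alphabet channels. Its loss is at most $\sqrt{\frac12 I(X_2;Y)\,n\log n}+O(\sqrt n)$.

Theorem 2, the main result, gives the exact second-order term for a family of channels without a common message. Its converse applies to all codes. It extracts a block structure from an arbitrary causal encoder and shows that each block has a redundancy of about $\frac14\log n$ bits. Corollary 1 concludes that, in the worst case, neither the order nor the constant in Theorem 1 can be improved when $|\mathcal X_2|$ is a power of two.

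The closest antecedent of the per-block redundancy is the $\frac12\log\ell$ redundancy of length-$\ell$ lossy source codes, due to Zhang, Yang and Wei [13]. There the block is prescribed, whereas here it must be found inside the code. Our converse also uses change of measure [15], [16] and the second-order Fano inequality of Liu, van Handel and Verdú [17]. Lemma 3 is an elementary relative of the anticoncentration phenomenon in Talagrand's convolution problem [18], [19], but it does not use those results.

### C. Outline and Notation

Section II gives the definitions, Section III the results, and Section IV the conclusions. The error analysis for Theorem 1 and the proof of Theorem 2 are in the Appendix.

Logarithms are to base 2, $h(\cdot)$ is the binary entropy function, and $[i:j]=\{i,\dots,j\}$. We write
$$L=\sqrt{n\log n},\qquad \lambda=\tfrac14\log n .$$
Implied constants may depend on the channel, the rates, the auxiliary distribution and the error probability, but not on $n$ or the code. Throughout, $n$ is sufficiently large.

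## II. System Model and Definitions

The channel $W_{Y|X_1,X_2,S}$ is memoryless with finite alphabets. The states are i.i.d. with law $Q_S$. The messages $W_c\in[1:M_c]$ and $W_1\in[1:M_1]$ are uniform, and independent of each other and of the states.

**Definition 1.** An $(M_c,M_1,n,\epsilon)$ code consists of encoders $X_1^n=\phi_1(W_c,W_1,S^n)$ and $X_{2,i}=\phi_{2,i}(W_c,S^{i-1})$, and a decoder that recovers $(W_c,W_1)$ from $Y^n$ with average error probability at most $\epsilon$. We denote by $M^*(n,\epsilon)$ the largest $M_1$ possible with $M_c=1$.

Randomized codes do no better, since their randomness can be fixed.

By [1, Theorem 1], the capacity region $\mathcal C$ consists of the nonnegative pairs satisfying
$$
\begin{aligned}
R_1&\le I(U;Y|V,X_2)-I(U;S|V,X_2),\\
R_c+R_1&\le I(U,V,X_2;Y)-I(U,V,X_2;S)
\end{aligned}\tag{1}
$$
for some finite-alphabet law $P=Q_SP_{X_2}P_{V|S,X_2}P_{U,X_1|S,V,X_2}W_{Y|X_1,X_2,S}$. The individual-message capacity is $C_1=\max\{R_1:(0,R_1)\in\mathcal C\}$.

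## III. Discrete Memoryless Case

### A. Achievable Backoff

**Theorem 1.** Let $0<\epsilon<1$, and let $(R_c,R_1)$ satisfy (1) for a law $P$, with $R_1>0$. There are $(\lfloor2^{nR_c}\rfloor,M_1,n,\epsilon)$ codes with
$$
\log M_1\ \ge\ \begin{cases} nR_1-O(\sqrt n), & R_c>0,\\[2pt] nR_1-\sqrt{\tfrac12 I(X_2;Y)\,n\log n}-O(\sqrt n), & R_c=0.\end{cases}
$$

**Remark 1.** As in the first scheme of [1], the messages span all blocks and the compression indices need not be decoded. We change three things. The codebook is a tree, the blocks have unequal lengths, and compression uses the Poisson functional representation of Li and El Gamal [14], [9].

**Proof of Achievability:** For a pmf $\nu$ on a finite set, a *$\nu$-list* is a Poisson process of points $(z,\theta)$, $\theta>0$, with intensity $\nu\times$Lebesgue. To *select with target* $\nu'\ll\nu$ is to choose the point minimizing $\theta\nu(z)/\nu'(z)$. The selected $z$ has law $\nu'$, and the minimum is exponential with mean one [14].

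Divide time into $B=O(\sqrt n)$ blocks $[t_{b-1}+1:t_b]$ of lengths $\ell_b$, and put $\ell_{B+1}=n$. Single-letter laws are extended to sequences as products.

**Codebook Generation:** For each $w_c$, generate an independent tree of depth $B$.

1. A node at depth $b-1$ carries a word $\mathbf x_2$ for block $b$, drawn from $P_{X_2}$, and a $P_{V|X_2}(\cdot|\mathbf x_2)$-list. The points $(\mathbf v,\theta_b)$ of this list are its children.
2. A leaf determines $(v^n,x_2^n)$. For each $w_1$ it carries an independent $P_{U|V,X_2}(\cdot|v^n,x_2^n)$-list of points $(u^n,\theta_{B+1})$.

**Encoding:** Encoder 2 starts at the root for $w_c$. In each block it sends the word at its current node. It then selects a child with target $P_{V|S,X_2}$, using the states of the completed block. Encoder 1 computes this path in advance. It selects $u^n$ from the list for $w_1$ with target $P_{U|S,V,X_2}$, and draws its input from $P_{X_1|S,U,V,X_2}$. The resulting tuples $(S_i,U_i,V_i,X_{1,i},X_{2,i},Y_i)$ are i.i.d. with law $P$.

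**Decoding:** Let $\mathcal T_b$ be the interval of half-length $(\sqrt{\ell_b}+2)\log n$ centered at $\ell_bI(V;S|X_2)$ if $b\le B$, and at $nI(U;S|V,X_2)$ if $b=B+1$. Put $\gamma_b=\log(6\sqrt{\ell_b}\log n)$. Then
$$\int_{\log\theta\in\mathcal T_b}\frac{d\theta}{\theta}\le2^{\gamma_b}.\tag2$$

A *candidate* consists of a message pair, a path and a point of the corresponding leaf list. It must have $\log\theta_b\in\mathcal T_b$ for all $b$ and give $y^n$ positive likelihood. For $b\in[0:B+1]$ define
$$\Gamma_b=\sum_{i=1}^n\log\frac{P(y_i|u_i,v_i,x_{2,i})}{q_{b,i}},$$
where $q_{b,i}$ is $P(y_i|v_i,x_{2,i})$, $P(y_i|x_{2,i})$ or $P(y_i)$ according as $i$ lies before, in or after block $b$. Every time lies after block $0$ and before block $B+1$. The decoder outputs the messages of any candidate that satisfies, for all $b\in[0:B+1]$,
$$\Gamma_b\ge\log M_1+\mathbb 1\{b=0\}\log M_c+\sum_{a=\max(b,1)}^{B+1}(\log\theta_a+\gamma_a)+2\log n.\tag3$$
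Appendix A bounds the error probability and chooses the block lengths. $\square$

### B. Example

Fix an integer $K\ge1$ and put $\mu=1-2^{-K}$. Fix $0<p<\mu$ and $0<q<\frac12$. Let $\pi$ be the Bernoulli$(q)$ pmf, and write $h=h(q)$ and $r=1-h$. Finally, fix an integer
$$k\ge\log\frac1{1-q}+\frac1p\log\frac{1-q}{q}.$$

The state $S=(S',S'')$ is uniform on $\{0,1\}\times\{0,1\}^k$. The input $X_2$ is a bit. The input $X_1=(E,A_1,\dots,A_K)$ consists of a bit $E$ and words $A_j\in\{0,1\}^{k+1}$. The bit $E$ modifies the state to give the interference
$$V=(S'\oplus E,\ S'').$$

In each use, the channel draws independent fair bits $T_1,\dots,T_K$ and an independent Bernoulli$(p)$ bit $J$. With fresh randomness it then draws a bit $Z$ with
$$\Pr(Z=1|J,E)=\frac1k\left(\log\frac1{1-q}+\frac{JE}{p}\log\frac{1-q}q\right).$$
The output has three components:
$$Y_1=(T_j,\ A_j\oplus T_jV)_{j=1}^K,\qquad Y_2=X_2,\qquad Y_3=\big(J,\ JE,\ Z,\ (1-Z)S''\big).$$
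Thus $E$ is revealed when $J=1$, and $S''$ is revealed when $Z=0$. The probabilities are tuned so that
$$k\Pr(Z=1|E=e)=-\log\pi(e),\qquad e\in\{0,1\}.\tag4$$

**Theorem 2.** For this channel, $C_1=C:=K(k+1)$. For every $0<\epsilon<1$,
$$\log M^*(n,\epsilon)=nC-c\sqrt{n\log n}+O(\sqrt n),\qquad c=\sqrt{\tfrac12\,r\,(\mu^2-p^2)}.\tag5$$
The same expansion holds if Encoder 2 knows the states causally. If it knows them noncausally, the largest log-message size is $nC+O(\sqrt n)$.

**Proof:** See Appendix B.

For instance, $K=1$, $p=q=\frac13$ and $k=4$ give $C=5$ and $c\approx0.0753$.

**Remark 2.** The following picture motivates the example but is not part of the proof. A decoder that knows $V$ reads all $C$ data bits. Describing $V$ costs $1+\log\pi(E)$ bits for the quantized part and, by (4), an average of $-\log\pi(E)$ bits for the hidden part. The sum is one bit whatever Encoder 1 does, which is exactly what Encoder 2 can send. A backlog of unsent description therefore cannot be cleared for free. Short quantization blocks add to the backlog through their redundancy. Long blocks need a large backlog to keep Encoder 2 busy while it waits for them to end.

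### C. Worst-Case Backoff

**Corollary 1.** Let $m\ge1$ be an integer and $0<\epsilon<1$. Over all finite-alphabet channels and state laws with $|\mathcal X_2|=2^m$,
$$\sup\ \limsup_{n\to\infty}\frac{nC_1-\log M^*(n,\epsilon)}{\sqrt{n\log n}}=\sqrt{\frac m2}.$$

**Proof:** The upper bound is trivial if $C_1=0$. Otherwise it follows from Theorem 1, since $I(X_2;Y)\le m$.

For the lower bound, take $m$ parallel copies of the example. In each copy, evaluate (1) with $U=(A_1,\dots,A_K)$ and $X_2$ uniform, $E\sim\pi$, all independent of each other and of $S$, and $V$ as above. The first bound equals $C$. So does the second, because $I(V,X_2;Y)=1+k-h=I(V,X_2;S)$. Hence the product channel has $C_1\ge mC$.

A length-$n$ code for the product channel is a length-$mn$ code for one copy. By (5), the limit superior is therefore at least $c\sqrt m$. Finally, $c\to1/\sqrt2$ as $K\to\infty$ and $p,q\to0$. $\square$

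## IV. Conclusions

For finite alphabets, the worst-case backoff in the model of [1] has order $\sqrt{n\log n}$. Its constant is $\sqrt{\frac12\log|\mathcal X_2|}$ when $|\mathcal X_2|$ is a power of two. On the channels of Theorem 2, operating within $\eta$ of capacity requires blocklength $(2c^2+o(1))\eta^{-2}\log(1/\eta)$ as $\eta\to0$, whereas $O(\eta^{-2})$ suffices with noncausal states at both encoders. The lower bound relies on the tuning (4) and on the absence of a common message. We do not claim that typical channels behave in this way.

## Appendix

### A. Proof of Theorem 1

*1) Wrong candidates.* A candidate with a wrong message pair first departs from the transmitted one at some level $b$. Level $0$ means a different root, a level in $[1:B]$ means a different child, and level $B+1$ means the same leaf but a different $w_1$.

In bounding the expected number of such candidates that pass (3), we may regard the departing part as freshly generated. This is immediate at levels $0$ and $B+1$. At the other levels we use the Mecke formula [22, Theorem 4.1]: a Poisson process $\Phi$ with intensity $\rho$ satisfies
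$$\mathbb E\sum_{x\in\Phi}f(x,\Phi)=\int\mathbb E f(x,\Phi\cup\{x\})\,\rho(dx)\qquad(f\ge0).$$
Apply it to the list at the true node, with each point marked by its subtree. If the added point is not selected, the transmission is the same as without it. Dropping the condition that it is not selected then gives the desired upper bound.

For a fresh candidate, the conditional mean of $2^{\Gamma_b}$ given the transmission is at most one. Apply Markov's inequality to test $b$, sum over the messages, and integrate over the labels using (2). This gives at most $n^{-2}$ per level, so the total probability is $o(1)$.

*2) The transmitted candidate.* Each $\log\theta_b$ is a sum of $\ell_b$ bounded i.i.d. information densities plus the logarithm of an exponential variable. The sum has mean equal to the center of $\mathcal T_b$. By Hoeffding's inequality and a union bound, all labels lie in their intervals with probability $1-o(1)$.

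The absolute values of the logarithms of the exponential variables have total mean $O(B)=O(\sqrt n)$. Apart from them, $\Gamma_b-\sum_{a\ge\max(b,1)}\log\theta_a$ is a sum of single-letter terms. Put $\xi=I(X_2;Y)$. By (1), their means are at least $R_1$ before block $b$, at least $R_c+R_1-\xi$ in it, and at least $R_c+R_1$ after it. By Kolmogorov's and Markov's inequalities, with probability at least $1-\epsilon/2$ the deviations are $O(\sqrt n)$ for all $b$ simultaneously.

All tests are therefore passed with $\log M_1=nR_1-\Delta$, where
$$\Delta=\max_{1\le b\le B}\Big\{\big[\ell_b\xi-(n-t_{b-1})R_c\big]^++\sum_{a=b}^B\gamma_a\Big\}+O(\sqrt n).$$

*3) Block lengths.* If $\xi=0$, use one block. If $R_c>0$, take $\ell_b=\lceil(n-t_{b-1})R_c/(R_c+\xi)\rceil$, which gives $B=O(\log n)$. In both cases $\Delta=O(\sqrt n)$.

If $R_c=0<\xi$, take $\ell_b=\lceil b\lambda/\xi\rceil$ and truncate the last block. Then $B\le\sqrt{2n\xi/\lambda}+1$ and $\ell_b=O(L)$, so $\gamma_b\le\lambda+O(\log\log n)$ for $b\le B$. Hence
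$$\Delta\le(B+1)\lambda+O(B\log\log n)+O(\sqrt n)\le\sqrt{2n\xi\lambda}+O(\sqrt n).\qquad\square$$

### B. Proof of Theorem 2

For a random binary vector $E$, a set $\mathcal I$ of coordinates and a random variable $G$, define
$$\mathsf D(E_{\mathcal I}|G)=\sum_{i\in\mathcal I}\mathbb E[-\log\pi(E_i)]-H(E_{\mathcal I}|G).$$
This is the conditional divergence from the product law $\pi^{\mathcal I}$. It is nonnegative, obeys the chain rule, and does not decrease under further conditioning. An *$a$-random set* contains each coordinate with probability $a$, independently of everything else.

#### 1) Auxiliary Results

The first lemma is a version of the Fano inequality of [17], and we follow their argument.

**Lemma 1.** Let $(W,S^n)$ have any law. Suppose that, given each $(w,s^n)$ in its support, $Y^n$ has a product law and a fixed decoder outputs $w$ with probability at least a constant $p_0>0$. Then $H(W|Y^n)=O(\sqrt n)$.

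*Proof.* Let $\sigma=n^{-1/2}$, let $\mathcal D_w$ be the decoding sets, and put
$$f_w(y^n)=\sum_{z^n\in\mathcal D_w}\prod_i\big((1-\sigma)\mathbb 1\{z_i=y_i\}+\sigma\big).$$
The sets are disjoint, so $\sum_wf_w\le(1+\sigma|\mathcal Y|)^n$.

Reverse hypercontractivity [23], [17] states that, for a product law $P=\bigotimes P_i$, the operator $\mathsf T=\bigotimes((1-\sigma)\mathrm{Id}+\sigma\mathbb E_{P_i})$ satisfies $\mathbb E_P\log\mathsf T\mathbb 1_{\mathcal D}\ge\sigma^{-1}\log P(\mathcal D)$ for every set $\mathcal D$. Since $f_w\ge\mathsf T\mathbb 1_{\mathcal D_w}$ for every such $P$,
$$H(W|Y^n)\le\mathbb E\log\frac{\sum_wf_w(Y^n)}{f_W(Y^n)}\le n\log(1+\sigma|\mathcal Y|)+\frac1\sigma\log\frac1{p_0}.\qquad\square$$

The second lemma iterates a pairing argument familiar from [20].

**Lemma 2.** If the coins $T_{j,i}$ are independent of $(V^n,A_1^n,\dots,A_K^n,G)$, then $H(Y_1^n|G,\text{coins})\ge\mu H(V^n|G)$.

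*Proof.* Let $\mathbf R_j=(A_{j,i}\oplus T_{j,i}V_i)_{i\le n}$ and $u_j=H(\mathbf R_1,\dots,\mathbf R_j|G,\text{coins})$. Let $G_j$ consist of $G$ and the first $j-1$ output sequences with their coins.

The two versions of $\mathbf R_j$ produced by a coin pattern and by its complement add up to $V^n$. Their entropies given $G_j$ therefore sum to at least $H(V^n|G_j)\ge H(V^n|G)-u_{j-1}$. Averaging over patterns gives $u_j-u_{j-1}\ge\frac12(H(V^n|G)-u_{j-1})$. Iterate from $u_0=0$. $\square$

For the third lemma, set
$$g=\lceil\sqrt n\rceil,\qquad\tau=\frac1{\log n},\qquad\delta=\frac{(\log n)^3}{g},\qquad\nu_j=\tau\big(1-(1-\delta)^j\big).$$
Let $\mathsf N_\nu z$ be obtained by replacing each bit of $z$, independently with probability $\nu$, by a fair bit. Call $\mathcal A\subseteq\{0,1\}^\ell$ *small* if $|\mathcal A|\le2^{\ell-g}$. Call $z\in\mathcal A$ *exposed* if $\Pr(\mathsf N_{\nu_j}z\in\mathcal A)\le n^{-3}$ for all $j\in[1:n]$.

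**Lemma 3.**

(i) In a small set, the fraction of points that are not exposed is at most $n^42^{-(\log n)^2/2}$.

(ii) Let $\ell=O(L)$, fix $\mathcal A\subseteq\{0,1\}^\ell$ and $v\in\{0,1\}^\ell$, and suppose that $v\oplus E$ is almost surely an exposed point of $\mathcal A$. For a $\tau$-random set $\mathcal I$,
$$\mathbb E_{\mathcal I}\,\mathsf D(E_{\mathcal I}|E_{\mathcal I^c})\ge\lambda',$$
where $\lambda'=\lambda-O(\log\log n)$ does not depend on $\mathcal A$, $v$ or the law of $E$.

*Proof.* (i) The small-set expansion theorem [24, Section 9.5] states that $\Pr(\mathsf N_\nu z\in\mathcal A)\le(|\mathcal A|2^{-\ell})^{\nu/(2-\nu)}$ for $z$ uniform on $\mathcal A$. Since $g\nu_j\ge(\log n)^2$, Markov's inequality and a union bound over $j$ give the claim.

(ii) Let $m=\lfloor1/(\delta\sqrt\ell\log n)\rfloor$. Then $m\le n$ and $\log m\ge\lambda-O(\log\log n)$. For fixed $\mathcal I$, consider the Markov chain that at each step replaces each coordinate in $\mathcal I$ by a fair bit with probability $\delta$. Let $\mathcal A_{\mathcal I}$ be the set of points of $\mathcal A$ from which the chain avoids $\mathcal A$ at steps $1,\dots,m$ with probability at least $\frac12$.

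Averaged over $\mathcal I$, the chain started at $z$ has the law of $\mathsf N_{\nu_j}z$ at step $j$. So an exposed $z$ lies outside $\mathcal A_{\mathcal I}$ with probability at most $2mn^{-3}$. Thus
$$\Pr(v\oplus E\in\mathcal A_{\mathcal I})\ge1-1/n.\tag6$$

Now fix $\mathcal I$ and $E_{\mathcal I^c}$, redraw $E_{\mathcal I}$ from $\pi^{\mathcal I}$, and start the chain at $v\oplus E$. Let $\rho_j$ be its law at step $j$. For $j\in[0:m]$, consider the event that the chain is in $\mathcal A_{\mathcal I}$ at step $j$ and avoids $\mathcal A$ for the next $m$ steps. These events are disjoint, and the $j$th has probability at least $\rho_j(\mathcal A_{\mathcal I})/2$. Hence $\rho_j(\mathcal A_{\mathcal I})\le2/m$ for some $j\le m$.

After translation by $v$, the law $\rho_j$ on $\mathcal I$ is i.i.d. Bernoulli with parameter within $m\delta$ of $q$. Under $\rho_0$, the variable $\log(\rho_0/\rho_j)$ is therefore a sum of at most $\ell$ independent terms of size $O(m\delta)$. Its mean is $O(\ell m^2\delta^2)=O((\log n)^{-2})$. By Hoeffding's inequality it exceeds $1$ with probability $\exp(-\Omega((\log n)^2))\le1/m$. Consequently
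$$\rho_0(\mathcal A_{\mathcal I})\le2\rho_j(\mathcal A_{\mathcal I})+1/m\le5/m.\tag7$$

The quantity in (ii) is the divergence between the original and redrawn laws of $(\mathcal I,E)$. By (6), (7) and data processing, it is at least $(1-1/n)\log(m/5)-1$. $\square$

#### 2) Converse Part

Consider a code with $M$ messages and error probability at most $\epsilon$, in which $X_{2,i}$ may depend on $S^i$. Write $W=W_1$ and $\Delta=nC-\log M$. Since $c<1$, we may assume $\Delta\le L$.

*Step (a): Extracting blocks.* Call the multiples of $g$ in $[0:n]$ *grid points*. Fix $s^n$ and grid points $t<t'$. The *cell* $\mathcal A(t,t')\subseteq\{0,1\}^{t'-t}$ is the set of strings that can replace $(s'_{t+1},\dots,s'_{t'})$ without changing $x_2^{t'}$. By causality, it is determined by $(s'^{\,t},s''^{\,t'},x_2^{t'})$. For fixed $(s'^{\,t},s''^{\,t'})$, the cells partition the cube.

Let $p_0=(1-\epsilon)/2$. At least a fraction $p_0$ of the pairs $(w,s^n)$ are decoded correctly with conditional probability at least $p_0$. Keep only these. Discard a pair if, for some grid points $t<t'$, its cell is small and $(s'_{t+1},\dots,s'_{t'})$ is not exposed in it. By Lemma 3(i) and a union bound, this discards a fraction $o(1)$.

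For each remaining pair, put $t_0=0$ and let $t_{b+1}$ be the first grid point after $t_b$ for which $\mathcal A(t_b,t_{b+1})$ is small. Stop at $t_B$ when there is no such point, and put $t_{B+1}=n$. There are at most $2^{\sqrt n}$ possible sequences $(t_1,\dots,t_B)$. Let $\mathcal G$ be the largest class of remaining pairs that share one.

From now on, $(W,S^n)$ is uniform on $\mathcal G$, and the other variables are generated by the code and the channel. The times $t_b$ are now deterministic, and
$$H(W,S^n)\ge\log M+(k+1)n-O(\sqrt n).\tag8$$
In particular, $I(W;S^n)=O(\sqrt n)$. By (8) and Lemma 1, $I(W;Y^n)\ge\log M-O(\sqrt n)$.

*Step (b): Bounding the loss.* Put $G=(W,V^n,X_2^n)$, $\tilde Y=(X_2^n,Y_3^n)$ and $F=(J_i,J_iE_i,Z_i)_{i\le n}$. Define
$$\kappa_t=\mathsf D(E^t|G),\qquad\kappa=\kappa_n,\qquad\omega=n-H(X_2^n|Y_3^n)\ge0,\qquad\beta=I(G;F).$$
Let $\Lambda_t=\sum_{i\le t}\mathbb E[-\log\pi(E_i)]$. By (4), this is also the expected number of bits of $S''^{\,t}$ hidden in $Y_3^n$.

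The pairs $(G,E^n)$ and $(W,S^n)$ determine each other. So do $(G,F)$ and $(W,V^n,\tilde Y)$. Hence
$$
\begin{aligned}
H(W,V^n,\tilde Y)&=H(W,S^n)-\Lambda_n+\kappa+H(F|G),\\
H(\tilde Y)&\le H(F)+(kn-\Lambda_n)+(n-\omega).
\end{aligned}
$$
Subtracting, and using (8) and $H(W)\le\log M$, gives
$$H(V^n|W,\tilde Y)-I(W;\tilde Y)=H(W,V^n,\tilde Y)-H(W)-H(\tilde Y)\ge\kappa+\omega-\beta-O(\sqrt n).\tag9$$
Since $X_2^n$ is a function of $S^n$,
$$I(W;\tilde Y)\le I(W;S^n)+I(W;F|X_2^n,S''^{\,n})\le\beta+O(\sqrt n).\tag{10}$$
Lemma 2, with conditioning variable $(W,\tilde Y)$, gives
$$I(W;Y^n)\le I(W;\tilde Y)+nC-\mu H(V^n|W,\tilde Y).$$
Combining this with $\mu$ times (9) and $1-\mu$ times (10), we obtain
$$\Delta\ge\mu(\kappa+\omega)-\beta-O(\sqrt n).\tag{11}$$

For an $a$-random set $\mathcal J$, let $\Psi(a)=\mathbb E_{\mathcal J}\mathsf D(E_{\mathcal J}|G)$. By the chain rule,
$$\Psi(a)/a=\sum_i\mathbb E_{\mathcal J}\,\mathsf D(E_i|G,E_{\mathcal J\cap[1:i-1]}),$$
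which is nondecreasing in $a$. The variable $F$ depends on $E^n$ only through the $p$-random set of coordinates with $J_i=1$. Therefore $\beta\le\Psi(p)\le p\kappa$. Since $p<\mu$, (11) yields
$$\Delta\ge-O(\sqrt n),\qquad\kappa+\omega=O(L).\tag{12}$$

The first inequality in (12) does not need causality: one can take $\mathcal G$ to be all pairs with success probability at least $p_0$. This proves the converse for a noncausal Encoder 2.

*Step (c): The blocks are short.* Suppose that $\mathcal A(t,t')$ is not small for any pair in $\mathcal G$. Given $(S'^{\,t},S''^{\,t'})$, the word $X_2^{t'}$ then takes at most $2^g$ values. Therefore
$$
\begin{aligned}
t'-\omega&\le H(X_2^{t'}|Y_3^n)\\
&\le H(S''^{\,t'}|Y_3^n)+I(X_2^{t'};S'^{\,t}|S''^{\,t'})+g\\
&\le\Lambda_{t'}+\big(t-H(S'^{\,t}|G)\big)+g\\
&=\Lambda_{t'}+t-\Lambda_t+\kappa_t+g,
\end{aligned}
$$
where the last line uses $H(S'^{\,t}|G)=H(E^t|G)$.

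Apply this with $t=t_b$. Take $t'=t_{b+1}-g$ if $b<B$, and take $t'$ to be the last grid point if $b=B$. The resulting inequality is trivial when $t'=t$. Since $\Lambda_t$ is nondecreasing,
$$(t_{b+1}-t_b)-(\Lambda_{t_{b+1}}-\Lambda_{t_b})\le\kappa_{t_b}+\omega+2g,\qquad b\in[0:B].\tag{13}$$

We have $\sum_iD(P_{E_i}\|\pi)\le\kappa$. By the Pinsker and Cauchy–Schwarz inequalities, $\Lambda$ increases by $h\ell+O(\sqrt{\ell\kappa})$ over any interval of length $\ell$. Thus (12) and (13) give $t_{b+1}-t_b=O(L)$. Summing (13) gives
$$nr-O(\sqrt{nL})\le\sum_{b=0}^B(\kappa_{t_b}+\omega+2g).\tag{14}$$

*Step (d): Each block is costly.* Let $b<B$. The pair $(G,E^{t_b})$ determines the cell $\mathcal A(t_b,t_{b+1})$ and the string $v$ of first components of $V$ on this block. On the block, $v\oplus E=S'$ is an exposed point of the cell. So Lemma 3(ii) applies conditionally on $(G,E^{t_b})$. It has two consequences.

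First, by the chain rule, $\kappa_{t_{b+1}}-\kappa_{t_b}\ge\lambda'$. Hence
$$\kappa_{t_b}\le\kappa-(B-b)\lambda',\qquad b\in[0:B].\tag{15}$$

Second, for a $\tau$-random $\mathcal I\subseteq[1:n]$,
$$\kappa-\Psi(1-\tau)=\mathbb E_{\mathcal I}\,\mathsf D(E_{\mathcal I}|G,E_{\mathcal I^c})\ge B\lambda'.$$
To see the inequality, expand block by block and drop the conditioning on later coordinates. Since $\Psi(a)/a$ is nondecreasing and $\tau\kappa=O(\sqrt n)$,
$$\beta\le\frac{p}{1-\tau}\Psi(1-\tau)\le p(\kappa-B\lambda')+O(\sqrt n).\tag{16}$$

*Step (e): Optimization.* Put $x=\kappa+\omega+2g$ and $y=x-B\lambda'$. By (15), $0\le y\le x$. By (14) and (15),
$$nr-O(\sqrt{nL})\le(B+1)\frac{x+y}2.$$
Multiplying by $2\lambda'$ and using $B\lambda'=x-y$ gives
$$x^2-y^2\ge2\lambda'nr-o(n)=\tfrac r2\,n\log n-O(n\log\log n).$$
By (11) and (16), $\Delta\ge\mu x-py-O(\sqrt n)$. Finally, $\mu x-py\ge0$ and
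$$(\mu x-py)^2=(\mu^2-p^2)(x^2-y^2)+(px-\mu y)^2.$$
It follows that $\Delta\ge cL-O(\sqrt n)$.

#### 3) Direct Part

Let $\alpha=\sqrt{2\lambda nr/(\mu^2-p^2)}$, and now set $x=\mu\alpha$ and $y=p\alpha$. Then $x^2-y^2=2\lambda nr$ and $\mu x-py=cL$.

Divide $n$ uses into three phases. Phase 1 has length $n_1=\lceil y/h\rceil$, Phase 3 has length $n_3=\lceil x/h\rceil$, and Phase 2 lies between them. We append $d=O(\sqrt n)$ uses that carry no data. This changes the final bound by only $O(\sqrt n)$.

Divide Phase 2 into blocks of lengths $\ell_b=\lceil(y+b\lambda)/r\rceil$, truncating the last. Since
$$\sum_{b=1}^B\frac{y+b\lambda}{r}\ge\frac{(y+B\lambda)^2-y^2}{2\lambda r},$$
their number $B$ satisfies $y+B\lambda\le x+\lambda$. Divide Phase 3 into $O(\log n)$ blocks, each taking a fraction $h$ of the remaining time, rounded up.

**Codebook Generation:** For each message, draw all data words $A_{j,i}$ uniformly, and draw $E^{n_1}$ i.i.d. from $\pi$. For each block of length $\ell$, draw $\lceil 2^{\ell+1}\ln n/\binom{\ell}{\lfloor q\ell\rfloor}\rceil$ uniform binary quantization words. By Stirling's formula, an index takes at most $r\ell+\lambda+O(\log\log n)$ bits.

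**Encoding:** Encoder 1 sends the codeword of its message. In each block it also chooses $E$ so that $S'\oplus E$ is the first quantization word at distance exactly $\lfloor q\ell\rfloor$ from $S'$. This fails with probability at most $n^{-2}$ per block. On success, $E$ is uniform among the strings of that weight.

Encoder 2 keeps a growing description of the states:

- in Phase 1 it appends $S_i$ after each use;
- in Phase 2 it appends $S''_i$ after each use, and the quantization index after each block;
- in Phase 3 it appends only the quantization indices.

At every time it sends one bit, obtained by applying an independent, uniformly random function to its current description. This is sequential random binning [21].

**Decoding:** With probability at least $1-\epsilon/2$, we have $k\sum Z_i=h\ell+O(\sqrt n)$ simultaneously on all intervals, where $\ell$ is the length of the interval. Indeed, $\sum-\log\pi(E_i)$ has this property. The rounding errors of complete blocks total $O(\sqrt n)$, and Hoeffding's inequality, with or without replacement, controls Phase 1 and partial blocks. Given $E^n$, the claim then follows from (4) and Kolmogorov's inequality.

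*Step (a):* The decoder finds a description consistent with $Y_3^n$ and with the bits from Encoder 2. Let $\Sigma(t)$ be the logarithm of the number of possibilities, given $Y_3^n$, for the items appended at times $t$ or later. Let $\Sigma'(t)=\Sigma(t)-(n-t)$. Using $r+h=1$, we have, up to $O(\sqrt n)$,
$$
\Sigma'(t)\le\begin{cases}hn_1-hn_3+B\lambda,&t\text{ in Phase 1},\\ r\ell_b-hn_3+(B-b)\lambda,&t\text{ in block }b\text{ of Phase 2},\\0,&t\text{ in Phase 3}.\end{cases}
$$
The last case holds because a block that starts with $u$ uses remaining ends with at least $ru-1$ remaining. All three bounds are at most $O(\sqrt n)$, since $y+B\lambda\le x+\lambda$.

A description that first differs from the true one at time $t$ produces the same later bits with probability $2^{-(n+d-t)}$. The error probability of this step is thus at most $\sum_t2^{\Sigma'(t)-d}$. This is $o(1)$ for a suitable $d=O(\sqrt n)$.

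*Step (b):* The decoder finds a message whose codeword is compatible with the output and the description. It now knows $S$ in Phase 1 and $V$ in Phase 2. In Phase 3 it knows $V$ except for the hidden words $S''_i$. A wrong codeword is compatible with probability at most $2^{-\Gamma}$, where
$$\Gamma=nC-\sum_{i\le n_1}J_i\log\pi(E_i)-\sum_{i>n-n_3}kZ_i\,\mathbb 1\{(T_{1,i},\dots,T_{K,i})\ne0\}.$$
By Chebyshev's inequality, with probability $1-o(1)$,
$$\Gamma=nC+phn_1-\mu hn_3+O(\sqrt n)=nC-cL+O(\sqrt n).$$
A union bound over messages gives $\log M=nC-cL-O(\sqrt n)$ with total error probability at most $\epsilon$. Together with the converse, this proves (5), and hence $C_1=C$.

If Encoder 2 is noncausal, use only Phase 2, as a single block, and let every transmitted bit depend on the whole description. Given $Y_3^n$, there are at most $2^{n+O(\sqrt n)}$ descriptions with probability at least $1-\epsilon/2$. So $d=O(\sqrt n)$ extra uses suffice to identify $V^n$, and then all $nC$ data bits are recovered. $\square$
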